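# Exact sampling of Toeplitz eigenvalues on asymptotically uniform grids: an integral test and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbarino, Ekström, Garoni, Meadon, Serra-Capizzano, and Vassalos proved that numbers which lie in the image of a function $f$ and are asymptotically distributed as $f$ are exact samples of $f$ on an asymptotically uniform (a.u.) grid. Among their assumptions, $f$ is univariate and has finitely many local extrema. We study how far this result can be extended.

For arbitrary multisets and an a.e. continuous $f$ on a rectangle of $\mathbb R^d$, the conclusion holds exactly when $f$ is open onto its image at almost every point.

For the spectra of Toeplitz matrices $T_n(f)$, a different threshold appears. Let $\varphi$ be positive and increasing with $\varphi(\delta)\le\delta^2/3$. Consider the real Hölder symbols that oscillate by at least $\varphi(\delta)$ on every interval of length $\delta\le1$. The eigenvalues are exact samples on an a.u. grid for all these symbols if and only if
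$$\int_0^1\frac{d\delta}{\delta^2\log(1/\varphi(\delta))}=\infty. \tag{$*$}$$
When $(*)$ fails, we construct a $C^\infty$ counterexample. When it holds, we bound the distance of the best exact grid from the uniform one. If moreover $\varphi(\delta)=O(\delta^r)$ for a certain absolute constant $r$, a Lipschitz symbol attains the order of this bound for all large $n$.

## 1 Introduction

Let $f:[-\pi,\pi]\to\mathbb R$ be continuous, with Fourier coefficients $f_k$. The Toeplitz matrix $T_n(f)=[f_{i-j}]_{i,j=1}^n$ is Hermitian and its eigenvalues lie in the image of $f$. By Szegő's first limit theorem, they are distributed as $f$ in the following sense.

**Definition 1.1 (asymptotic distribution).** Let $f:\Omega\subset\mathbb R^d\to\mathbb R$ be measurable, where $\Omega$ has finite positive measure. Let $\mu$ be the normalized Lebesgue measure on $\Omega$. Given multisets $\Lambda_n\subset\mathbb R$ of cardinality $d_n\to\infty$, we write $\{\Lambda_n\}_n\sim f$ if
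$$\lim_{n\to\infty}\frac1{d_n}\sum_{\lambda\in\Lambda_n}F(\lambda)=\int_\Omega F(f)\,d\mu\qquad\forall\,F\in C_c(\mathbb R).$$

This relation is commonly read as saying that $\Lambda_n$ resembles a set of equispaced samples of $f$. One way to make this precise is to keep the grid and allow an error in the values. This leads to the uniform convergence theorems of [3, 4] and their extensions in [1].

Another way is to keep the values exact and move the grid. Ekström [7] calls such a grid *perfect*, and uses it to compute eigenvalues when the symbol is monotone on $[0,\pi]$. For smooth even symbols with a single nondegenerate minimum and maximum, the asymptotic formulas in [2, 5] yield a perfect grid within $O(1/n)$ of the uniform one. The most general existence result that we know is the following.

**Theorem 1.1** ([1, Theorem 2.2]). *Let $f:[a,b]\to\mathbb R$ be bounded, with finitely many local extremum points and discontinuity points, and with essential range $[\inf f,\sup f]$. If $\{\Lambda_n\}_n\sim f$ and $\Lambda_n\subseteq f([a,b])$, then $\Lambda_n$ is the multiset of the samples of $f$ on an a.u. grid in $[a,b]$.*

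Example 4.2 of [1] shows that the conclusion fails for a Toeplitz symbol that equals its minimum on a whole interval. This leaves open the case of functions that are nowhere locally constant but have infinitely many extrema. Theorem 1.1 also gives no estimate for the grid. We address both points.

- Theorem 2.1 identifies the a.e. continuous functions on a rectangle, in any dimension, for which the conclusion of Theorem 1.1 holds.
- Theorem 2.2 concerns Toeplitz matrices with real Hölder symbols. It shows that a lower bound $\varphi$ on the local oscillation guarantees an a.u. perfect grid precisely when $(*)$ holds. In particular, a $C^\infty$ symbol can be nowhere locally constant and have no a.u. perfect grid.
- Theorem 2.3 estimates the distance from the uniform grid under $(*)$. It gives a matching lower bound when $\varphi$ decays at least like a fixed power. For instance, if $\varphi(\delta)=e^{-1/\delta}$ for small $\delta$, the worst case has order $\log\log n/\log n$.

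Several ingredients come from earlier work.

- Theorem 2.1 is a pointwise counterpart of the open mapping theorems for measures of Ditor and Eifler [6].
- Lemma 3.1 rests on the classical Szegő quadrature formula [8].
- Lemma 3.2 is a discrete, one-sided version of the plunge estimate of Kulikov and Dam Larsen [11, Theorem 1.1]; see also [9].
- Lemma 3.3 is in the spirit of the mass-density criteria of Stahl and Totik [13, Chapter 4]. Its proof spreads a measure over several generations of short intervals to lower the energy, an idea used by Kleptsyn and Quintino [10].

We prove all these statements in the form needed.

Section 2 states the results and Section 3 proves them. Section 4 contains examples, and Section 5 some concluding remarks.

## 2 Main results

### 2.1 Notation and terminology

The symbol $|\cdot|$ denotes the length of an interval or the cardinality of a finite multiset. We set $\operatorname{osc}_I f=\sup_I f-\inf_I f$. "Increasing" is meant in the weak sense, and so are local extrema.

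**Grids.** Let $\Omega=[\boldsymbol a,\boldsymbol b]$ be a nondegenerate rectangle in $\mathbb R^d$. Let $\boldsymbol n=\boldsymbol n(n)\in\mathbb N^d$ satisfy $\min_jn_j\to\infty$, and put $d_n=n_1\cdots n_d$. Following [1], a grid $\{\boldsymbol x_{\boldsymbol i}\}_{\boldsymbol 1\le\boldsymbol i\le\boldsymbol n}$ is *a.u.* if
$$\max_{\boldsymbol i}\|\boldsymbol x_{\boldsymbol i}-(\boldsymbol a+\boldsymbol i(\boldsymbol b-\boldsymbol a)/\boldsymbol n)\|_\infty\to0,$$
where products and quotients are componentwise.

A measurable $f:\Omega\to\mathbb R$ has the *exact sampling property* if the following holds for every such $\boldsymbol n$. Whenever $\Lambda_n\subseteq f(\Omega)$, $|\Lambda_n|=d_n$ and $\{\Lambda_n\}_n\sim f$, there is an a.u. grid contained in $\Omega$ on which the samples of $f$ form the multiset $\Lambda_n$.

We say that $f$ is *open at* $\boldsymbol x$ if, for every neighborhood $U$ of $\boldsymbol x$ in $\Omega$, the set $f(U)$ is a neighborhood of $f(\boldsymbol x)$ in $f(\Omega)$.

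**Perfect grids.** Let $f:[-\pi,\pi]\to\mathbb R$ be continuous and let $\theta_i=-\pi+2\pi i/n$. Points $x_1,\dots,x_n\in[-\pi,\pi]$ form a *perfect grid* if $f(x_1),\dots,f(x_n)$ are the eigenvalues of $T_n(f)$, counted with multiplicity. Define
$$D_n(f)=\min\Bigl\{\max_{1\le i\le n}|x_i-\theta_i|:\ x_1,\dots,x_n\text{ is a perfect grid}\Bigr\}.$$
An a.u. perfect grid exists if and only if $D_n(f)\to0$.

**Gauges.** A *gauge* is an increasing function $\varphi:(0,1]\to(0,\infty)$ with $\varphi(\delta)\le\delta^2/3$. The class $\mathcal H_\varphi$ consists of the real functions on $[-\pi,\pi]$ that are Hölder continuous, with any exponent, and satisfy
$$\operatorname{osc}_I f\ge\varphi(|I|)\qquad\text{for all intervals }I\subset[-\pi,\pi]\text{ with }0<|I|\le1.$$
Every real Hölder function that is nowhere locally constant belongs to some $\mathcal H_\varphi$. For integers $k,K\ge0$ we set
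$$L_k=\log\frac1{\varphi(2^{-k})},\qquad S_K=\sum_{k=0}^K\frac{2^k}{L_k},\qquad \eta_n=\min_{K\ge0}\Bigl(\frac{L_K}{n}+\frac1{S_K}\Bigr).$$
The sequence $L_k$ is increasing and $L_k\ge k+1$. The part of the integral in $(*)$ over $[2^{-k-1},2^{-k}]$ lies between $2^k/L_{k+1}$ and $2^k/L_k$. Hence
$$(*)\iff S_K\to\infty\iff\eta_n\to0.$$
Since $L_K+n/S_K\ge K+1+n2^{-K-1}\ge\log n$, we also have
$$n\eta_n\ge\log n. \tag{2.1}$$

### 2.2 Statements of the main results

**Theorem 2.1.** *Let $f:\Omega=[\boldsymbol a,\boldsymbol b]\to\mathbb R$ be measurable. If $f$ is open at almost every point, then it has the exact sampling property. The converse holds if $f$ is continuous a.e.*

The functions in Theorem 1.1 are continuous and strictly monotone near all but finitely many points. Thus Theorem 2.1 contains that result, and the assumptions of boundedness and on the essential range can be dropped.

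**Corollary 2.1.** *A nonconstant continuous $f:\Omega\to\mathbb R$ has the exact sampling property if and only if it is nowhere locally constant and its local extremum points $\boldsymbol x$ with $\min f<f(\boldsymbol x)<\max f$ form a null set.*

*Proof.* The image of a connected neighborhood is an interval. So $f$ fails to be open exactly at these extremum points and at the points where it is locally constant. The latter form an open set, which is null only if it is empty. ∎

Toeplitz spectra can be sampled exactly even when this condition fails (Example 4.2). The next theorem gives the threshold for them.

**Theorem 2.2 (integral test).** *Let $\varphi$ be a gauge.*

1. *If $(*)$ holds, then $D_n(f)\to0$ for every $f\in\mathcal H_\varphi$.*
2. *If $(*)$ fails, there is a $2\pi$-periodic $C^\infty$ function $f\in\mathcal H_\varphi$ with $\liminf_nD_n(f)>0$.*

**Theorem 2.3 (sharp rate).** *There are absolute constants $c,r>0$ such that the following holds for every gauge $\varphi$ satisfying $(*)$.*

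1. *For every $f\in\mathcal H_\varphi$ there is a constant $C_f$ such that*
$$D_n(f)\le C_f\,\eta_n\log(1/\eta_n)\qquad\text{for all large }n.$$
2. *If $\varphi(\delta)=O(\delta^r)$ as $\delta\to0$, there is a $2\pi$-periodic Lipschitz function $f\in\mathcal H_\varphi$ such that*
$$D_n(f)\ge c\,\eta_n\log(1/\eta_n)\qquad\text{for all large }n.$$

## 3 Proofs of the main results

We use Hall's marriage theorem: a bipartite graph with two finite sides of equal size has a perfect matching if every set of vertices on the first side has at least as many neighbors as elements.

### 3.1 Proof of Theorem 2.1

*Sufficiency.* Divide $\Omega$ into $l^d$ congruent closed boxes, and assign each point of the uniform grid to a box containing it. Every box receives $(l^{-d}+o(1))d_n$ points. For a box $R$, let $R^*$ be the union of the boxes that meet $R$. Join the grid points assigned to $R$ to the elements of $\Lambda_n$ that lie in $f(R^*)$.

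Take a nonempty set of grid points, assigned to exactly $s$ boxes, and let $Y$ be the union of the corresponding sets $R^*$. The neighbors of this set are the elements of $\Lambda_n$ in $f(Y)$. If $Y=\Omega$, these are all of $\Lambda_n$. Otherwise $Y$ contains at least $s+1$ boxes, because $\Omega$ is connected.

In the latter case, let $O$ be the complement in $\mathbb R$ of the closure of $f(\Omega)\setminus f(Y)$. Then $O$ is open and $O\cap f(\Omega)\subseteq f(Y)$. By hypothesis, $f\in O$ a.e. on $Y$. Approximating $\chi_O$ from below by functions in $C_c(\mathbb R)$, we get
$$\liminf_n|\Lambda_n\cap O|/d_n\ge\mu\{f\in O\}\ge(s+1)l^{-d}.$$
There are finitely many sets of boxes, so Hall's condition holds for large $n$. A perfect matching gives an exact grid within $2\|\boldsymbol b-\boldsymbol a\|_\infty/l$ of the uniform grid. It remains to let $l$ tend to infinity slowly enough with $n$.

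*Necessity.* Suppose that the points where $f$ is not open do not form a null set. Each such point in the interior of $\Omega$ lies in an open box $R\subset\Omega$ with rational vertices and is mapped into
$$C=\overline{f(\Omega)\setminus f(R)}.$$
There are countably many such boxes, so for one of them $E=R\cap f^{-1}(C)$ has positive measure. Let $C_j=\{z:\operatorname{dist}(z,C)<1/j\}$.

By the strong law of large numbers, there is a sequence $y_1,y_2,\ldots\in f(\Omega)$ that is distributed as $f$ and visits each $C_j\setminus C$ with limiting frequency $\mu\{f\in C_j\setminus C\}$. Form $\Lambda_n$ from $y_1,\dots,y_{n^d}$, replacing each $y_i\in C$ by a point of $f(\Omega)\setminus f(R)$ within distance $1/n$. Then $\{\Lambda_n\}_n\sim f$.

Suppose that an a.u. grid with $\boldsymbol n=(n,\dots,n)$ has samples $\Lambda_n$. A grid point in $R\cap f^{-1}(C_j)$ must carry an unreplaced value in $C_j\setminus C$. So the proportion of such points is at most $\mu\{f\in C_j\setminus C\}+o(1)$.

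On the other hand, the interior of $R\cap f^{-1}(C_j)$ contains every continuity point of $f$ in $E$. So the proportion is at least $\mu(E)-o(1)$. Since $\mu\{f\in C_j\setminus C\}\to0$ as $j\to\infty$, this is a contradiction. ∎

### 3.2 Subspaces on which a Toeplitz form is positive

From now on, integrals and norms refer to $[-\pi,\pi]$ unless otherwise indicated. Let $\mathcal P_n$ be the space of the functions $p(\theta)=\sum_{j=0}^{n-1}v_je^{\mathrm ij\theta}$. With $v$ the coefficient vector of $p$,
$$v^*T_n(f)v=\frac1{2\pi}\int f|p|^2,$$
and $T_n(f)v$ is the coefficient vector of the orthogonal projection of $fp$ onto $\mathcal P_n$.

We shall use Bernstein's inequality $\|h'\|_\infty\le N\|h\|_\infty$ for trigonometric polynomials of degree at most $N$. The conjugate of a smooth periodic function $U$ is
$$\widetilde U(\theta)=\frac1{2\pi}\int_0^\pi\bigl(U(\theta-y)-U(\theta+y)\bigr)\cot\frac y2\,dy. \tag{3.1}$$

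The next lemma is used for both the upper and the lower bounds.

**Lemma 3.1.** *Let $u>0$ be a trigonometric polynomial of degree at most $n$, and let $U=\log u$. Let $B=(x-b,x+b)$ with $0<b<\pi$, and put $t(\theta)=\cos(\theta-x)-\cos b$. There is a subspace $V\subseteq\mathcal P_n$ with*
$$\dim V\ge\frac{n|B|-\widetilde U(x+b)+\widetilde U(x-b)}{2\pi}-2$$
*such that $\int t|p|^2/u>0$ for all nonzero $p\in V$.*

*Proof.* By the Fejér–Riesz theorem, $u(\theta)=|s(e^{\mathrm i\theta})|^2$, where $s$ is a polynomial of degree at most $n$ with no zeros in the closed unit disk and $s(0)>0$. Then
$$\Theta(z)=z^{n+1}\,\overline{s(1/\bar z)}/s(z)$$
is a Blaschke product of degree $n+1$. On the unit circle $\Theta=e^{\mathrm i\psi}$, where $\psi(\theta)=(n+1)\theta-\widetilde U(\theta)$ and $\psi'>0$. Let $x_0,\dots,x_n$ be the solutions of $e^{\mathrm i\psi}=1$ modulo $2\pi$.

Let $h$ be a real trigonometric polynomial of degree at most $n$. The function $(h/u)\Theta=z^{n+1}h/s^2$ extends analytically to the closed disk and vanishes at $0$. Hence $\int(h/u)e^{\mathrm ik\psi}=0$ for $k\ge1$, and by conjugation also for $k\le-1$.

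Integrate $h/u$ against the Poisson kernel $\sum_k\rho^{|k|}e^{\mathrm ik\psi}$ and let $\rho\uparrow1$. This gives
$$\int\frac hu=2\pi\sum_{j=0}^n\frac{h(x_j)}{u(x_j)\psi'(x_j)}. \tag{3.2}$$

The number $\nu$ of nodes in the arc $B$ is at least $(\psi(x+b)-\psi(x-b))/(2\pi)-1$. Let $V$ consist of the $p\in\mathcal P_n$ that vanish at the other $n+1-\nu$ nodes. Then $\dim V\ge\nu-1$. A nonzero $p\in V$ cannot vanish at all the nodes, and $t>0$ on $B$. So the claim follows from (3.2) with $h=t|p|^2$. ∎

Recall that the Fejér kernel
$$F_N(\theta)=\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}$$
has degree $N-1$ and mean $1$. It satisfies $F_N(\theta)\le\pi^2/(N\theta^2)$ for $|\theta|\le\pi$.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. For every integer $1\le m\le n/2$ and every closed interval $J\subseteq[-\pi,\pi]$, there is a subspace $V_J\subseteq\mathcal P_n$ such that*
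$$\dim V_J\ge\frac{n|J|}{2\pi}-C_0m\log\frac nm,\qquad \int_{J^c}|p|^2\le n^22^{-m}\int|p|^2\quad\forall\,p\in V_J.$$

*Proof.* Put $N=\lfloor n/m\rfloor\ge2$ and $h=6\pi/N$. If $|J|\le4h$, then $n|J|/(2\pi)\le24m$ and we take $V_J=\{0\}$.

Otherwise, remove a piece of length $h$ from each end of $J$ to obtain $J'$. Remove a piece of length $2h$ from each end of $J$ to obtain the open interval $B$. Let $u_0=1+3\sigma$, where $\sigma$ is the Fejér mean of $\chi_{J'}$ with kernel $F_N$. The normalized mass of $F_N$ outside $[-h,h]$ is at most $\pi/(Nh)=1/6$. Therefore
$$1\le u_0\le4,\qquad u_0\ge\tfrac72\ \text{ on }B,\qquad u_0\le\tfrac32\ \text{ on }J^c.$$

Bernstein's inequality gives $|(\log u_0)'|\le4N$. Splitting (3.1) at $y=1/N$, we see that the conjugate of $\log u_0$ is $O(\log N)$ uniformly. Thus Lemma 3.1 with $u=u_0^m$ gives a space $V_J$ of the required dimension.

In the notation of that lemma, $b+2h\le\pi$, and on $J^c$ we have
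$$-t\ge\cos b-\cos(b+2h)\ge2\sin^2h\ge2/n^2.$$
Also $t\le2$ on $B$ and $t\le0$ outside $B$. So for $p\in V_J$,
$$\frac2{n^2}\Bigl(\frac23\Bigr)^m\int_{J^c}|p|^2\le\int_{B^c}\frac{|t||p|^2}u\le\int_B\frac{t|p|^2}u\le2\Bigl(\frac27\Bigr)^m\int|p|^2.\qquad∎$$

### 3.3 A multiscale Remez inequality

The sums $S_K$ enter through the next lemma.

**Lemma 3.3.** *Let $a\ge1$, and let $w\ge0$ be integrable on $[-\pi,\pi]$. Suppose that, for every $k\ge0$, every closed interval of length $2^{-k}$ in $[-\pi,\pi]$ contains a closed interval of length $e^{-aL_k}$ on which $w\ge e^{-aL_k}$. If $S_K\ge4$, then*
$$\|p\|_\infty^2\le n\exp\bigl(C_a(L_K+n/S_K)\bigr)\int w|p|^2\qquad\forall\,p\in\mathcal P_n,$$
*where $C_a$ depends only on $a$.*

*Proof.* Let $|p(x_0)|=\|p\|_\infty>0$. Choose $y=2^{-j_0}$ with $2/S_K\le y<4/S_K$. Since $\sum_{k<j_0}2^k/L_k<1/y\le S_K/2$, we have $j_0\le K$ and
$$S:=\sum_{k=j_0}^K\frac{2^k}{L_k}\ge\frac1y.$$
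For a suitable choice of sign, $\xi\mapsto x_0\pm y\xi$ maps $[0,1]$ into $[-\pi,\pi]$. We work in the variable $\xi$.

*Step 1: a set of large capacity.* For $j_0\le k\le K$, divide $[0,1]$ into $y2^k$ equal cells. In each cell select an interval provided by the hypothesis. Its length in the variable $\xi$ is at least $e^{-aL_k}$. Let $\nu_k$ be the average of the uniform probability measures on these intervals. Let $E$ be the union of the selected intervals of all levels.

The logarithmic potential $G(\xi)=\int\log(1/|\xi-\zeta|)\,d\sigma(\zeta)$ of the uniform probability measure $\sigma$ on one interval of level $j$ is nonnegative and unimodal on $[0,1]$. Moreover,
$$\int_0^1G\le2,\qquad \max G\le2+aL_j\le3aL_j.$$
Its total variation on $[0,1]$ is therefore at most $6aL_j$. Since $\nu_k$ gives equal mass to all cells of level $k$,
$$\int G\,d\nu_k\le2+\frac{6aL_j}{y2^k}.$$
The same bound follows for the mutual energy of $\nu_j$ and $\nu_k$.

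Put $c_k=2^k/(L_kS)$. The energy of the probability measure $\sum_kc_k\nu_k$ is at most
$$2+2\sum_{j\le k}c_jc_k\frac{6aL_j}{y2^k}=2+\frac{12a}{yS^2}\sum_{j\le k}\frac{2^j}{L_k}\le2+\frac{24a}{yS}\le26a.$$
So $E$ has logarithmic capacity at least $e^{-26a}$. A monic polynomial $P$ satisfies $\max_E|P|\ge\operatorname{cap}(E)^{\deg P}$ [12, Theorem 5.5.4]. Hence
$$\max_E|P|\ge e^{-26a\deg P}. \tag{3.3}$$

*Step 2: $p$ is large somewhere on $E$.* Put $\tau=ny\le4n/S_K$ and $\Phi(\xi)=p(x_0\pm y\xi)/p(x_0)$. This function is entire, with $\Phi(0)=1$ and $|\Phi(\xi)|\le e^{\tau|\xi|}$. Let $P$ be the monic polynomial whose zeros are those of $\Phi$ in $|\xi|<2$. Jensen's formula on $|\xi|=4$ gives $2^{\deg P}\le e^{4\tau}$, so $\deg P\le6\tau$.

Let $\Psi=\Phi/P$. Since $|P|\ge1$ on $|\xi|=3$, we have $|\Psi|\le e^{3\tau}$ for $|\xi|\le3$. Also $|\Psi(0)|\ge e^{-4\tau}$. Harnack's inequality for $3\tau-\log|\Psi|$ in $|\xi|<2$ now yields $|\Psi|\ge e^{-18\tau}$ for $|\xi|\le1$. By (3.3),
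$$\max_E|\Phi|\ge\kappa:=e^{-174a\tau}.$$

*Step 3: integration.* Return to the variable $\theta$. At some point of a selected interval we have $|p|\ge\kappa\|p\|_\infty$. By Bernstein's inequality, $|p|\ge\kappa\|p\|_\infty/2$ within distance $\kappa/(2n)$ of that point. Consequently,
$$\int w|p|^2\ge e^{-aL_K}\min\Bigl(e^{-aL_K},\frac\kappa{2n}\Bigr)\frac{\kappa^2}4\|p\|_\infty^2\ge\frac{e^{-2aL_K}\kappa^3}{8n}\|p\|_\infty^2.\qquad∎$$

### 3.4 Proof of the first statements of Theorems 2.2 and 2.3

Since $(*)$ implies $\eta_n\to0$, it suffices to prove Theorem 2.3(1). Let $|f(x)-f(y)|\le H|x-y|^\gamma$, and let $\omega=\max f-\min f$. Put $Q=n\eta_n$. Throughout, $n$ is large and constants may depend on $f$.

*Step 1: a uniform Remez inequality.* For $\alpha\le\beta$ in the image of $f$, let
$$g=(f-\alpha)(\beta-f).$$
Let $I$ be a closed interval of length $2^{-k}$. The interval $f(I)$ has length at least $e^{-L_k}$, so it contains a value at distance at least $e^{-L_k}/4$ from both $\alpha$ and $\beta$. Hence $|g|\ge e^{-2L_k}/64$ on a subinterval of $I$ of length
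$$\min\bigl(2^{-k},(e^{-L_k}/(8H))^{1/\gamma}\bigr).$$
As $L_k\ge k+1$, the weight $w=|g|$ satisfies the hypothesis of Lemma 3.3 with a constant $a$ independent of $\alpha$ and $\beta$. Choose the $K$ that realizes $\eta_n$, for which $S_K\ge1/\eta_n\ge4$. By (2.1),
$$\int|g||p|^2\ge e^{-C_1Q}\|p\|_\infty^2\qquad\forall\,p\in\mathcal P_n, \tag{3.4}$$
with $C_1$ independent of $\alpha$ and $\beta$.

Again by (2.1), we can fix $C_2\ge1$ so that $m=\lceil C_2Q\rceil$ and $\varepsilon^2=n^22^{-m}$ satisfy
$$n\varepsilon^2\le\tfrac1{16},\qquad16\pi\omega^2n\varepsilon^2\le e^{-C_1Q}. \tag{3.5}$$
We have $m\le n/2$ because $\eta_n\to0$.

*Step 2: counting eigenvalues.* Let $J_1,\dots,J_s$, with $s\le n$, be disjoint closed intervals whose union $X$ satisfies $f(X)\subseteq[\alpha,\beta]$. We claim that $T_n(f)$ has at least
$$\sum_{j=1}^s\Bigl(\frac{n|J_j|}{2\pi}-C_0m\log\frac nm\Bigr) \tag{3.6}$$
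eigenvalues in $[\alpha,\beta]$.

Take $p_j\in V_{J_j}$ as in Lemma 3.2, and set
$$p=\sum_jp_j,\qquad p^*=\sum_j\chi_{J_j}p_j,\qquad\Sigma^2=\sum_j\|p_j\|_2^2.$$
Then $\|p-p^*\|_2\le\varepsilon\sqrt n\,\Sigma\le\Sigma/4$ and $\|p^*\|_2\ge\sqrt{1-\varepsilon^2}\,\Sigma\ge3\Sigma/4$. Hence $\|p\|_2\ge\Sigma/2$, and the sum $V=\sum_jV_{J_j}$ is direct. Moreover,
$$\int_{X^c}|p|^2\le\|p-p^*\|_2^2\le4n\varepsilon^2\|p\|_2^2\le8\pi n\varepsilon^2\|p\|_\infty^2.$$
Since $g\ge0$ on $X$ and $|g|\le\omega^2$, inequalities (3.4) and (3.5) give
$$\int g|p|^2\ge\int|g||p|^2-2\omega^2\int_{X^c}|p|^2\ge0\qquad\forall\,p\in V.$$

Write $[\alpha,\beta]=[z-R,z+R]$, so that $g=R^2-(f-z)^2$. For the coefficient vector $v$ of any $p\in V$,
$$\|(T_n(f)-z)v\|^2\le\frac1{2\pi}\int(f-z)^2|p|^2\le R^2\|v\|^2.$$
The min–max principle for $(T_n(f)-z)^2$ proves the claim.

*Step 3: matching.* Define $\delta$ by
$$\frac{n\delta}{2\pi}=C_0m\log\frac nm+1.$$
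Then $\delta=O(\eta_n\log(1/\eta_n))$. Let $W_i=[\theta_i-\delta,\theta_i+\delta]\cap[-\pi,\pi]$, and join $i$ to the eigenvalues that lie in $f(W_i)$. A perfect matching gives $D_n(f)\le\delta$, so it remains to check Hall's condition.

For any set of indices, the union of the corresponding $f(W_i)$ is a finite disjoint union of compact intervals. It suffices to treat one of them, say $[\alpha,\beta]$, together with the indices $i$ of our set for which $f(W_i)\subseteq[\alpha,\beta]$. Let $X$ be the union of these $W_i$.

If $X=[-\pi,\pi]$, then $[\alpha,\beta]$ contains all the eigenvalues. Otherwise, every component $J$ of $X$ has an endpoint in $(-\pi,\pi)$. The centers of the $W_i\subseteq J$ are at distance at least $\delta$ from that endpoint. So their number is at most
$$\frac{n(|J|-\delta)}{2\pi}+1=\frac{n|J|}{2\pi}-C_0m\log\frac nm.$$
Summing over the components and using (3.6) gives Hall's condition. ∎

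### 3.5 Symbols with too many positive eigenvalues

Our examples are essentially positive on one half of the circle. On the other half they vanish, except for narrow negative bumps that supply the required oscillation. To count their positive eigenvalues, we bound them from below by a multiple of $\sin\theta/u$, where the trigonometric polynomial $u$ is large on most of $(-\pi,0)$ but small on the taller bumps.

For a positive trigonometric polynomial $u$, define
$$\mathcal I[u]=\int_0^\pi\log\frac{u(-y)}{u(y)}\,\frac{dy}{\sin y}.$$
This quantity is additive over products. By (3.1), $\widetilde U(0)-\widetilde U(\pi)=\mathcal I[u]/\pi$ for $U=\log u$. Lemma 3.1 with $B=(0,\pi)$ therefore has the following consequence.

**Corollary 3.1.** *If $u>0$ has degree at most $n$ and $f\ge c'\sin\theta/u$ for some $c'>0$, then $T_n(f)$ has at least $n/2+\mathcal I[u]/(2\pi^2)-2$ positive eigenvalues.*

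For $k\ge1$, put
$$M_k=2^{k+7},\qquad\Delta_k=2\pi/M_k,\qquad Z_k=\Delta_k\mathbb Z\cap(-\pi,0).$$

**Lemma 3.4.** *Let $k\ge1$ and $0<w\le1/(4M_k^2)$. There is a trigonometric polynomial $v_k$ of degree at most $2M_k$, with $0<v_k\le1$, such that:*

1. *$v_k\le w$ within distance $w$ of $Z_k$;*
2. *$-\log v_k(\theta)\le2\min(M_k\varrho,1/(M_k\varrho))$ on $[0,\pi]$, where $\varrho=\min(\theta,\pi-\theta)$;*
3. *$\mathcal I[v_k]\ge-C_3k$, where $C_3$ is an absolute constant.*

*Proof.* Write $M=M_k$ and define
$$Y(\theta)=\frac1M\sum_{\zeta\in Z_k}F_M(\theta-\zeta),\qquad v_k(\theta)=1-\Bigl(1-\frac w2\Bigr)\cos^2\frac{M\theta}2\;Y(\theta).$$
The sum defining $Y$ would equal $1$ if it ran over all $M$ multiples of $\Delta_k$ modulo $2\pi$. Hence $0\le Y\le1$. Also $Y=1$ on $Z_k$ and $Y(0)=Y(\pi)=0$. It follows that
$$\max\bigl(w/2,\sin^2(M\theta/2)\bigr)\le v_k\le1,\qquad|v_k''|\le4M^2.$$

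1. The minimum value $w/2$ is attained on $Z_k$. Within distance $w$ of $Z_k$ we therefore have $v_k\le w/2+2M^2w^2\le w$.

2. For $\theta\in[0,\pi]$, the points of $Z_k$ are at circular distance at least $\varrho+j\Delta_k$ from $\theta$, with at most two points for each $j\ge1$. Thus
$$1-v_k(\theta)\le\frac{\sin^2(M\theta)}4\sum_{j\ge1}\frac{2\pi^2}{(M\varrho+2\pi j)^2}\le\frac14\min\Bigl((M\varrho)^2,\,1,\,\frac\pi{M\varrho}\Bigr).$$
In particular, $-\log v_k\le2(1-v_k)$, and the claim follows.

3. Since $v_k\le1$, we have $\mathcal I[v_k]\ge\int_0^\pi\log v_k(-y)\,dy/\sin y$. Let $\varrho=\min(y,\pi-y)$. The maximum value $1$ is attained at $0$ and $-\pi$, so $-\log v_k(-y)\le4M^2\varrho^2$ when $\varrho\le1/(2M)$. This range contributes $O(1)$. On the remaining range we use $v_k(-y)\ge\sin^2(M\varrho/2)$. Its contribution is at most a constant times
$$\int_{1/4}^{M\pi/4}\frac{|\log\sin^2x|}x\,dx=O(\log M).\qquad∎$$

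Fix the absolute constant $A=\max(64,384C_3)$.

**Lemma 3.5.** *Let $k_0\ge1$, and let $\ell_k\ge Ak$ for $k\ge k_0$. Let $E_k$ be the set of points within distance $e^{-\ell_k}$ of $Z_k$. Suppose that $f$ is continuous and*
$$f\ge\sin\theta\ \text{ on }[0,\pi],\qquad f\ge-\sum_{k\ge k_0}e^{-\ell_k}\chi_{E_k}\ \text{ on }[-\pi,0].$$
*Let $q\ge8$, and let $N\ge A$ be an integer such that*
$$\sum_{k\ge k_0:\ \ell_k\le q}\frac{2^k}{\ell_k}\le N,\qquad2^{10}qN\le n. \tag{3.7}$$
*Then $T_n(f)$ has at least $n/2+q\log N/(64\pi^2)-2$ positive eigenvalues.*

*Proof.* Let $J=\lceil N/2\rceil$ and
$$G(\theta)=\sum_{j=1}^J\frac{\sin((2j-1)\theta)}{2j-1}.$$
The lobes of $G'(\theta)=\sin(2J\theta)/(2\sin\theta)$ on $[0,\pi/2]$ alternate in sign and decrease in area. Also $G(\pi-\theta)=G(\theta)$. Hence $0\le G\le G(\pi/(2J))\le\pi/2$ on $[0,\pi]$.

The polynomial $u_*=3-G$ has degree at most $N$ and takes values in $[1,5]$. For odd $j\ge1$ we have $\int_0^\pi\sin(jy)\,dy/\sin y=\pi$. Therefore
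$$\mathcal I[u_*]\ge\frac23\int_0^\pi\frac{G(y)}{\sin y}\,dy=\frac{2\pi}3\sum_{j=1}^J\frac1{2j-1}\ge\log N.$$

Let $\mathcal K=\{k\ge k_0:\ell_k\le q\}$. For $k\in\mathcal K$, take $v_k$ from Lemma 3.4 with $w=e^{-\ell_k}$, and let $m_k=\lceil q/\ell_k\rceil\le2q/\ell_k$. Define
$$u=u_*^{\lfloor q/8\rfloor}\prod_{k\in\mathcal K}v_k^{m_k}.$$
By (3.7), its degree is at most $qN/8+2^9qN\le n$. Moreover, $u\le5^{q/8}\le e^{q/4}$.

We first show that
$$f\ge e^{-q/4}\sin\theta/u. \tag{3.8}$$
On $[0,\pi]$, Lemma 3.4(2) gives $-\sum_k\log v_k\le8$, since the $M_k$ are distinct powers of $2$. As $m_k\le2q/A$, we get $u\ge e^{-16q/A}\ge e^{-q/4}$ there. This proves (3.8) on $[0,\pi]$.

On $E_k$ we have $|\sin\theta|\ge2^{-k-6}$ and
$$e^{-\ell_k}u\le e^{-q/4}e^{-\ell_k/2}.$$
For $k\in\mathcal K$, the last inequality holds because $v_k^{m_k}\le e^{-q}$ on $E_k$. For $k\notin\mathcal K$, it holds because $\ell_k>q$. Since $\sum_k2^{k+6}e^{-\ell_k/2}\le1$, summing over $k$ proves (3.8) on $[-\pi,0]$.

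It remains to estimate $\mathcal I[u]$. Put $x=2\log_2N$. In the sum $\sum_{k\in\mathcal K}k/\ell_k$, the terms with $k\le x$ contribute at most $x/A$. By (3.7), those with $k>x$ contribute at most $x2^{-x}N=x/N\le x/A$. Hence
$$\sum_{k\in\mathcal K}km_k\le\frac{4qx}A\le\frac{12q\log N}A.$$
Lemma 3.4(3) and the choice of $A$ now give
$$\mathcal I[u]\ge\frac q{16}\log N-C_3\sum_{k\in\mathcal K}km_k\ge\frac q{32}\log N.$$
The result follows from (3.8) and Corollary 3.1. ∎

### 3.6 Proof of the second statements of Theorems 2.2 and 2.3

Both symbols come from one construction. Its data are:

- numbers $\ell_k$ with $Ak\le\ell_k\le L_k$ for $k\ge k_0\ge1$;
- a number $\kappa\in[0,\pi/2)$;
- a periodic Lipschitz function $g_0\ge0$ that vanishes on $[-\pi+\kappa,-\kappa]$ and equals $\sin\theta$ plus a nonnegative constant on $[0,\pi]$.

Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$. Let $Z_k'$ be the set of the odd multiples of $\Delta_k$ in $(-\pi,0)$. On $[-\pi,\pi]$, define
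$$f(\theta)=g_0(\theta)-\sum_{k\ge k_0}e^{-L_k}\sum_{\zeta\in Z_k'}c_\zeta\,b\bigl(e^{\ell_k}(\theta-\zeta)\bigr),\qquad c_\zeta\in\{0,1\}. \tag{3.9}$$
The bumps of one level have disjoint supports in $(-\pi,0)$. So the $j$th derivative of the $k$th level is $O_j(e^{-L_k+j\ell_k})$.

*Choice of the coefficients.* A bump of level $k$ vanishes at every multiple of $\Delta_k$ except its center. Hence, for $\zeta\in Z_k'$, the difference $f(\zeta)-f(\zeta+\Delta_k)$ depends only on $c_\zeta$ and on the coefficients of lower levels. Its two possible values differ by $e^{-L_k}$. Proceeding level by level, we can arrange that
$$|f(\zeta)-f(\zeta+\Delta_k)|\ge e^{-L_k}/2\qquad\forall\,\zeta\in Z_k',\quad\forall\,k\ge k_0. \tag{3.10}$$

*Oscillation.* Let $I$ be an interval of length $\delta\in(2^{-k-1},2^{-k}]$, where $k\ge k_0$. If at least half of $I$ lies in $[0,\pi]$, then
$$\operatorname{osc}_If\ge1-\cos(\delta/4)\ge\delta^2/40.$$
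Otherwise $|I\cap[-\pi,0]|>2^{-k-2}>3\Delta_k$. Then $I$ contains a pair of points as in (3.10), and $\operatorname{osc}_If\ge\varphi(\delta)/2$.

Longer intervals contain an interval of length $2^{-k_0}$. It follows that a positive multiple of $f$ belongs to $\mathcal H_\varphi$, provided that $f$ is Hölder continuous. Multiplying $f$ by a positive constant does not change $D_n(f)$.

*Distance from the uniform grid.* Let $D=D_n(f)$, and take a perfect grid that realizes $D$. Since $f\le0$ on $[-\pi+\kappa,-\kappa]$, we have $f(x_i)\le0$ whenever $\theta_i\in[-\pi+\kappa+D,-\kappa-D]$. So $T_n(f)$ has at most $n/2+n(\kappa+D)/\pi+1$ positive eigenvalues.

On the other hand, Lemma 3.5 applies to $f$, because $\ell_k\le L_k$. For all $q\ge8$ and all integers $N\ge A$ satisfying (3.7), we conclude that
$$D_n(f)\ge\frac{q\log N}{64\pi n}-\frac{3\pi}n-\kappa. \tag{3.11}$$

*Proof of Theorem 2.2(2).* Since $\sum_k2^k/L_k<\infty$, there are numbers $t_k\ge1$ with $t_k\to\infty$ and $\sum_kt_k2^k/L_k<\infty$. Put $\ell_k=L_k/t_k$. Then $\ell_k/2^k\to\infty$, so $\ell_k\ge Ak$ from some $k_0$ on. Fix an integer $N\ge\max(A,\sum_k2^k/\ell_k)$, and put
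$$\kappa=\frac{\log N}{2^{17}\pi N}.$$
Take $g_0$ of class $C^\infty$ and equal to $1+\sin\theta$ on $[0,\pi]$.

As $\ell_k=o(L_k)$ and $L_k\ge k+1$, the series (3.9) converges uniformly together with all its derivatives. So $f$ extends to a periodic $C^\infty$ function. Taking $q=n/(2^{10}N)$ in (3.11), we obtain $\liminf_nD_n(f)\ge\kappa>0$. ∎

*Proof of Theorem 2.3(2).* Let $r=3A$ and $\ell_k=L_k/2$. The assumption $\varphi(\delta)=O(\delta^r)$ gives $\ell_k\ge Ak$ from some $k_0$ on. Take $\kappa=0$ and $g_0=\max(\sin\theta,0)$. Then $f$ is periodic and Lipschitz, since $\sum_ke^{-L_k/2}<\infty$. Put
$$N=\lceil4/\eta_n\rceil,\qquad q=2^{-13}n\eta_n.$$
For large $n$ we have $N\ge A$, $q\ge8$ and $2^{10}qN\le n$.

Let $K$ be the largest index with $\ell_K\le q$. Then $L_K/n\le\eta_n/2$, so the definition of $\eta_n$ forces $1/S_K\ge\eta_n/2$. The sum in (3.7) is therefore at most $2S_K\le N$. By (3.11),
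$$D_n(f)\ge\frac{\eta_n\log(1/\eta_n)}{2^{19}\pi}-\frac{3\pi}n.$$
By (2.1), the last term is negligible compared with the first. ∎

## 4 Examples

**Example 4.1.** Consider gauges that coincide, for small $\delta$, with the functions in the table. The orders follow directly from the definition of $\eta_n$.

| $\varphi(\delta)$ | order of $\eta_n$ | worst-case order of $D_n(f)$ in $\mathcal H_\varphi$ |
|---|---|---|
| $\delta^{s}$, $s\ge r$ | $\log n/n$ | $(\log n)^2/n$ |
| $\exp(-\delta^{-s})$, $0<s<1$ | $n^{s-1}$ | $n^{s-1}\log n$ |
| $\exp(-1/\delta)$ | $1/\log n$ | $\log\log n/\log n$ |
| $\exp(-\delta^{-1}\log(1/\delta))$ | $1/\log\log n$ | $\log\log\log n/\log\log n$ |
| $\exp(-\delta^{-1}\log^{s}(1/\delta))$, $s>1$ | $1$ | $1$ |

In each of the first four rows, a single Lipschitz symbol attains the stated order for all large $n$. In the last row, a $C^\infty$ symbol has no a.u. perfect grid, not even along a subsequence.

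**Example 4.2.** Let $f$ be the Lipschitz symbol constructed for Theorem 2.3(2). The supports of its bumps have total length at most $\sum_kM_ke^{-\ell_k}<1$. So $f$ vanishes on a subset of $(-\pi,0)$ of positive measure. Every point of this subset is a local maximum point, and $\min f<0<\max f$.

By Corollary 2.1, some multisets distributed as $f$ and contained in its image are not exact samples on any a.u. grid. The spectra of $T_n(f)$ nevertheless are, by Theorem 2.2(1). Thus the positive part of the integral test cannot be deduced from the asymptotic distribution and the location of the spectrum alone.

## 5 Conclusions

For general multisets and a.e. continuous functions, the exact sampling theorem of [1] extends precisely to the functions that are open almost everywhere. For Toeplitz matrices and the Hölder classes $\mathcal H_\varphi$, it extends precisely to the gauges that satisfy $(*)$. For such gauges with $\varphi(\delta)=O(\delta^r)$, the worst-case distance from the uniform grid has order $\eta_n\log(1/\eta_n)$.

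The Toeplitz results are sharp for the classes $\mathcal H_\varphi$, but they do not characterize the individual symbols with $D_n(f)\to0$. We have not treated block or multilevel Toeplitz matrices.
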